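\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bff}{\bm{f}}
\newcommand{\hx}{\hat{\bm{x}}}

\title{Sharp Limits of Uniform Signal Recovery in Nonlinear\\ Generative Compressed Sensing with Bounded Links}
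\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonlinear generative compressed sensing (GCS), a signal $\bx^*$ in the range of an $L$-Lipschitz map $G:\mathbb{B}_2^k(r)\to\mathbb{S}^{n-1}$ is estimated from $m$ values $f_i(\ba_i^\top\bx^*)$. Here the $\ba_i$ are Gaussian and the $f_i$ are unobserved copies of a random link. Chen, Scarlett, Ng and Liu showed that if the link has well separated jumps, then recovering all signals from one draw costs about as much as recovering one, namely $\tilde O(k/\epsilon^2)$ samples. We determine how far this extends for bounded links.

Let $p(\beta)\ge\sqrt\beta$ bound the probability that a shifted Gaussian lies within $\beta$ of a discontinuity. Consider links that are $1$-Lipschitz elsewhere and have a linear component bounded away from zero, and let $Lr\ge2k$. For every $p$ with $p(0^+)$ below an absolute constant and all large $m$, we find the minimax uniform error up to absolute constants. For $p(\beta)\asymp\log^{-\alpha}(e/\beta)$, the complexity $\tilde O(k/\epsilon^2)$ persists exactly when $\alpha\ge1$. For $\alpha<1$, every decoder needs order $k/\epsilon^{1+1/\alpha}$ samples in the worst case, although the non-uniform guarantee is unchanged.

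We also treat each fixed non-constant $G$ and each fixed link, normalized on a null set. If the linear component is nonzero, generalized Lasso is uniformly consistent if and only if the link is continuous almost everywhere. For finite-valued links and ranges without antipodal points, we give a necessary and sufficient condition for some decoder to be uniformly consistent.
\end{abstract}

\section{Introduction}

Compressed sensing (CS) offers two kinds of guarantee for a random measurement ensemble. A {\it non-uniform} guarantee concerns a signal fixed before the ensemble is drawn. A {\it uniform} guarantee covers all signals in the model at once, including those chosen afterwards. In generative compressed sensing (GCS) \cite{bora}, the model is the range of a Lipschitz map with $k$ inputs.

With nonlinear observations, the known guarantees of the two kinds make very different demands on the link function. Non-uniform recovery from $\tilde O(k/\epsilon^2)$ samples needs no continuity at all \cite{liuscarlett}. Chen, Scarlett, Ng and Liu \cite{chen} reached the same complexity uniformly, assuming that the link is Lipschitz between well separated jumps. Their analysis uses the probability $\mu_\beta$ that a measurement falls within $\beta/2$ of a discontinuity, evaluated at a single small $\beta$. It does not say whether any such condition is needed. We show that the whole function $\beta\mapsto\mu_\beta$, made translation invariant, determines the worst-case cost of uniformity.

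\medskip
\noindent\textbf{Problem:} For which links is uniform recovery possible, by generalized Lasso or by any decoder? How does the best uniform error depend on the size of the discontinuity set?

\subsection{Related Work}

We review upper bounds, lower bounds, and the origins of our techniques.

\noindent\textbf{Upper bounds:} Plan and Vershynin \cite{planv} analyzed generalized Lasso for a fixed signal, and Genzel and Stollenwerk \cite{genzel} gave uniform versions. For generative priors, uniform guarantees appear in \cite{liuscarlett} under a local embedding property, in \cite{qiu} for dithered signs, and in \cite{chen}. The strongest recent result that we know for general links is due to Abdalla, Balan and Chen \cite{abdalla}. They obtain the non-uniform rate, up to logarithms, for structured signals such as sparse vectors, again assuming separated jumps. Our links may have uncountably many discontinuities of any type, and our upper bounds come with converses.

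\noindent\textbf{Lower bounds:} The factor $k\log L$ is necessary in linear GCS \cite{liuinfo,kamath}. Lower bounds for the sign link, with or without dither, are given in \cite{liusample,qiu,cmy}. These results concern one simple link and draw their strength from the signal set. In our hard instances, the distribution of the data for each fixed signal is that of an ordinary noisy 1-bit model. The additional difficulty comes only from uniformity.

\noindent\textbf{Techniques:} Our upper bounds use chaining with brackets \cite{ossiander} and pairwise tests in the manner of Le Cam and Birg\'e \cite{birge}. Restricting attention to large covariates also appears in robust regression \cite{dgkpx}. Our minimax lower bound applies the soft covering idea from channel simulation \cite{cuff} at many scales, to quantizers resembling those of Boufounos \cite{boufounos}. Talagrand \cite{talagrand} discovered that Riemann measurability governs measure-theoretic properties of the translates of a function, and Lemma \ref{lem:cluster} is in that spirit. The condition in Theorem \ref{thm:any} is analogous to non-confusability in zero-error coding \cite{shannon} and to robust testing \cite{huber}.

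\subsection{Contributions}

All results concern Gaussian sensing vectors, unit-norm signals, and bounded links whose realizations are hidden from the decoder.
\begin{itemize}[leftmargin=5ex,itemsep=0pt]
\item Theorem \ref{thm:main} gives a lower bound for all decoders over the links with a prescribed discontinuity profile (Assumption \ref{ass:profile}). A matching upper bound holds under an explicit smallness condition. Corollary \ref{cor:log} shows where the rate of \cite{chen} breaks down and that every exponent of $1/\epsilon$ above $2$ occurs.
\item Theorems \ref{thm:lasso} and \ref{thm:any} concern an individual non-constant generator and an individual link, normalized as in Assumption \ref{ass:reduced}. The first characterizes uniform consistency of generalized Lasso when the link has a nonzero linear component. The second characterizes the existence of a uniformly consistent decoder, for finite-valued links and ranges without antipodal points.
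\end{itemize}
Section \ref{sec:sketch} outlines the arguments, and the appendices contain the full proofs.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}_2^k(r)$ for the ball of radius $r$ in $\R^k$, and $g$ for a standard normal variable independent of everything else. The letters $C,c$ denote positive absolute constants. The relations $\lesssim,\gtrsim,\asymp$ hide such constants, and a subscript indicates further dependence. The symbol $\tilde O$ also hides logarithms. We set $\sign(0)=1$ and $\dist(t,\varnothing)=\infty$.

\section{Main Results}

We begin by describing the local behavior of a link.

\begin{defi}
For bounded $f:\R\to\R$, let $\sD_f$ be its set of discontinuities. Its cluster set at $t$ is $\sC_f(t)=\bigcap_{\beta>0}\overline{f((t-\beta,t+\beta))}$. Thus $t\in\sD_f$ exactly when $\sC_f(t)$ has more than one point.
\end{defi}

\subsection{Problem Setup}

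\begin{assumption}\label{ass:model}
The map $G:\mathbb{B}_2^k(r)\to\mathbb{S}^{n-1}$ is $L$-Lipschitz and has range $\K$. The link $f:\R\to[-1,1]$ may be random, and is jointly Borel in its argument and a real random seed. The pairs $(\ba_i,f_i)$ are independent copies of $(\ba,f)$, where $\ba\sim\mathcal N(0,\bm I_n)$ is independent of $f$. A signal $\bx\in\K$ produces $\bff(\bA\bx)=(f_i(\ba_i^\top\bx))_{i\le m}$.
\end{assumption}

A {\it decoder} is a Borel map $\hx(\bA,\by)\in\R^n$. It may depend on $G$ and on the law of $f$. As in \cite{chen}, it does not see $f_1,\dots,f_m$. Its uniform error is
\[
\Err(\hx)=\sup_{\bx\in\K}\|\hx(\bA,\bff(\bA\bx))-\bx\|.
\]
We complete the probability space, so such suprema are measurable. Let $\epsilon_m(G,f)$ be the infimum of the $\epsilon$ for which some decoder has $\PP(\Err(\hx)\le\epsilon)\ge2/3$.

The linear component of the link is $\mu=\E[f(g)g]$. For $\mu\ne0$, generalized Lasso is any Borel selection
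\begin{equation}
\hx_{\rm L}\in\arg\min_{\bx\in\K}\|\by-\mu\bA\bx\|.
\end{equation}
This is the estimator of \cite{chen} with $T=\mu$, rescaled to the sphere.

\subsection{Assumptions}

A {\it profile} is a nondecreasing function $p:(0,1]\to(0,1]$ with $p(\beta)\ge\sqrt\beta$. The floor $\sqrt\beta$ is a convenience, and imposing it changes (\ref{eq:R}) below by at most a constant factor.

\begin{assumption}\label{ass:profile}
We have $\mu\ge1/10$, every realization of $f$ is $1$-Lipschitz on each interval disjoint from $\sD_f$, and
\begin{equation}\label{eq:profile}
\sup_{u\in\R}\PP\big(\dist(g+u,\sD_f)\le\beta\big)\le p(\beta)\qquad\text{for all }\beta\in(0,1].
\end{equation}
\end{assumption}

We denote this class of links by $\mathcal F(p)$. The Lipschitz requirement is automatic for finite-valued links. For $u=0$, the probability in (\ref{eq:profile}) is the quantity $\mu_{2\beta}$ of \cite{chen}. Given $k,L,r$, the {\it minimax uniform error} $\epsilon_m^*(p)$ is the supremum of $\epsilon_m(G,f)$ over $n$, $G$ and $f\in\mathcal F(p)$.

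For individual links, we replace Assumption \ref{ass:profile} by a normalization.

\begin{assumption}\label{ass:reduced}
For every realization of $f$ and all open intervals $I,O$, the set $I\cap f^{-1}(O)$ is empty or has positive Lebesgue measure.
\end{assumption}

This holds for right-continuous links, which is the convention in \cite{chen}. Any link satisfies it after a change on a null set: on the union of the null sets $I\cap f^{-1}(O)$ with $I,O$ rational, replace $f$ by its essential upper limit.

\subsection{Main Theorems and their Implications}

Put $H=k\log(Lrm)$, and define
\begin{align}
\sR(\ell)&=\sqrt{\frac H\ell}+\inf_{u\ge0}\Big\{p(e^{-u^2})+\sqrt{\frac k\ell}\int_0^u\sqrt{p(e^{-t^2})}\,dt\Big\},\label{eq:R}\\
\sE&=\min_{\sqrt m\le\ell\le m}\frac{\sR(\ell)}{\sqrt{\log(em/\ell)}}.\label{eq:E}
\end{align}
The first term of $\sR(m)$ is the usual non-uniform rate, and the second is the cost of uniformity. The real parameter $\ell$ is the number of measurements that a decoder uses to compare two nearby candidates.

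\begin{theorem}\label{thm:main}
There are absolute constants $C_0,c_0,C,c>0$ such that the following holds under Assumption \ref{ass:model}, for every profile $p$, whenever $Lr\ge2k$ and $m\ge C_0H$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=5ex,itemsep=0pt]
\item For every $n\ge C_0H$, there are a generator $G$ and a $\{\pm1\}$-valued link $f\in\mathcal F(p)$ such that every decoder has $\Err(\hx)>c\,\sE$ with probability at least $3/4$.
\item For every $G$ and $f\in\mathcal F(p)$, we have $\Err(\hx_{\rm L})\le C\sR(m)$ with probability at least $1-e^{-H}$.
\item Let $\ell\in[\sqrt m,m]$ satisfy $\sR(\ell)\le c_0$. For every $G$ there is a decoder such that, for every $f\in\mathcal F(p)$, we have $\Err(\hx)\le C\sR(\ell)/\sqrt{\log(em/\ell)}$ with probability at least $1-e^{-H}$.
\end{enumerate}
In particular, $\epsilon_m^*(p)\asymp\sE$ whenever $\sR(\sqrt m)\le c_0$.
\end{theorem}

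The last assertion follows because $\sR$ is nonincreasing. For fixed $k,L,r,p$, we have $\sR(\sqrt m)\to p(0^+)$. The assertion therefore applies to all large $m$ if $p(0^+)<c_0$.

\begin{rem}
The pair $(G,f)$ in (a) may depend on $m$. For any fixed signal, its observations are distributed as $\sign(\ba_i^\top\bx^*+\tau_i)$ with $\tau_i\sim\mathcal N(0,1)$, each flipped independently with probability $3/8$. This description does not involve $p$. The second term in (\ref{eq:R}) is thus invisible to any argument that uses only the conditional law of an observation given $\ba_i^\top\bx^*$.
\end{rem}

\noindent\textbf{(A) The threshold for the rate $\tilde O(k/\epsilon^2)$.} For logarithmic profiles, parts (a) and (b) already match, and no smallness condition is needed.

\begin{cor}\label{cor:log}
Let $\alpha>0$ and $p(\beta)=\max\{\sqrt\beta,\log^{-\alpha}(e/\beta)\}$. If $Lr\ge2k$ and $m\ge C_0H$, then
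\[
\epsilon_m^*(p)\asymp_\alpha\sqrt{\frac{k\log(Lrm)}m}+
\begin{cases}
0,&\alpha>1,\\
\sqrt{k/m}\,\log(m/k),&\alpha=1,\\
(k/m)^{\alpha/(1+\alpha)},&\alpha<1,
\end{cases}
\]
and generalized Lasso attains this order.
\end{cor}

\begin{rem}
Separated jumps give $\mu_\beta=O(\beta)$. Corollary \ref{cor:log} shows that the much slower decay $1/\log(1/\beta)$ suffices for $\tilde O(k/\epsilon^2)$. For $\alpha<1$, order $k/\epsilon^{1+1/\alpha}$ samples are necessary. The non-uniform guarantee \cite[Theorem 1]{liuscarlett} does not depend on $p$, so the cost of uniformity can be any power of $1/\epsilon$.
\end{rem}

\noindent\textbf{(B) The links for which generalized Lasso is consistent.} We now fix $G$ and $f$ and let $m\to\infty$ along one sequence $(\ba_i,f_i)_{i\ge1}$.

\begin{theorem}\label{thm:lasso}
Suppose that Assumptions \ref{ass:model} and \ref{ass:reduced} hold, $G$ is not constant, and $\mu\ne0$. If $\PP(g\in\sD_f)=0$, then $\Err(\hx_{\rm L})\to0$ almost surely. Otherwise there is $c(G,f)>0$ such that $\liminf_m\Err(\hx_{\rm L})\ge c(G,f)$ almost surely.
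\end{theorem}

For a deterministic link, the condition says that $f$ is Riemann integrable on bounded intervals.

\medskip
\noindent\textbf{(C) The quantizers for which some decoder is consistent.} Let $f$ take values in a fixed finite set $\mathcal Y$. Call $t,t'\in\R$ {\it distinguishable} if some $\phi:\mathcal Y\to\R$ satisfies
\begin{equation}\label{eq:sep}
\E\min_{y\in\sC_f(t)}\phi(y)>\E\max_{y\in\sC_f(t')}\phi(y).
\end{equation}
For deterministic $f$, this means $\sC_f(t)\cap\sC_f(t')=\varnothing$. Let $d(f)$ be the infimum of $|t-t'|$ over distinguishable pairs, with $\inf\varnothing=\infty$.

\begin{theorem}\label{thm:any}
Suppose that Assumptions \ref{ass:model} and \ref{ass:reduced} hold, $f$ takes values in a finite set $\mathcal Y$, $G$ is not constant, and $\K\cap(-\K)=\varnothing$. If $d(f)=\infty$, then $\epsilon_m(G,f)\ge\operatorname{diam}(\K)/2$ for every $m$. Otherwise,
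\[
\frac{d(f)}2\le\liminf_{m\to\infty}\epsilon_m(G,f)\sqrt{2\log m}\le\limsup_{m\to\infty}\epsilon_m(G,f)\sqrt{2\log m}\le\frac{d(f)}{\sqrt2}.
\]
In particular, $\epsilon_m(G,f)\to0$ if and only if a distinguishable pair exists.
\end{theorem}

\begin{rem}
Take a Borel set $E\subset\R$ of arbitrarily small measure such that both $E$ and its complement have positive measure in every interval. Flipping the sign link on $E\cap(0,1)$ gives $d(f)=1$, so uniform recovery takes $\exp(\Theta(\epsilon^{-2}))$ samples as $\epsilon\to0$. Flipping it on all of $E$ gives $d(f)=\infty$, so no decoder is uniformly consistent. Both statements hold for every generator in Theorem \ref{thm:any}. Antipodal points are excluded there because an even link cannot tell $\bx$ from $-\bx$.
\end{rem}

\section{Proof Sketch}\label{sec:sketch}

All of our lower bounds use the same mechanism. An adversary who sees $(\bA,\bff)$ can move the signal by a negligible amount and thereby influence the measurements that lie near discontinuities.

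\subsection{Moving the Signal at Many Scales}

For Theorem \ref{thm:main}(a), a fraction of order $q_j$ of the sensors output independent signs on cells of length $e^{-t_j/2}$, where $t_{j+1}=2t_j$. A tiny neighborhood of a signal contains $e^{\Omega(kt_j)}$ points that these sensors treat almost independently. By choosing among them, the adversary can bias $\ell$ observations by about $\min\{q_j,\sqrt{q_jkt_j/\ell}\}$ each. Finer moves leave the coarser sensors unchanged, so the biases add over $j$. Their sum produces the second term of (\ref{eq:R}), and we use it to cancel the information carried by the remaining sensors. Fano's inequality handles what is left.

The upper bound chains over the same scales. To compare two candidates that differ in direction $\bv$, the decoder keeps about $\ell$ measurements, those with the largest $|\ba_i^\top\bv|$. This amplifies the signal by $\sqrt{\log(em/\ell)}$ and explains (\ref{eq:E}).

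\subsection{Attaining All Cluster Values at Once}

Call $\bx_0\in\K$ {\it regular} if $\bx_0=\gamma(s_0)$, where $\gamma$ is a Lipschitz curve in $\K$ parametrized by arclength and $s_0$ is an interior Lebesgue point of $\gamma'$. The tangent $\gamma'(s_0)$ is then a unit vector orthogonal to $\bx_0$. If $G$ is not constant, every point of $\K$ lies on a nontrivial rectifiable curve in $\K$, so regular points are dense.

\begin{lem}\label{lem:cluster}
Under Assumptions \ref{ass:model} and \ref{ass:reduced}, fix a regular point $\bx_0$. Almost surely, for every $\by\in\prod_{i\le m}\sC_{f_i}(\ba_i^\top\bx_0)$ there are $\bx_l\in\K$ with $\bx_l\to\bx_0$ and $\bff(\bA\bx_l)\to\by$.
\end{lem}

Thus a single curve lets the adversary choose all $m$ observations separately within their cluster sets. Theorems \ref{thm:lasso} and \ref{thm:any} then become statements about robust estimation.

\section{Conclusion}

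For the bounded links considered here, the uniform rate of \cite{chen} survives far beyond separated jumps, up to the profile $1/\log(1/\beta)$. For smaller powers of the logarithm it fails for every decoder in the worst case, and Theorem \ref{thm:main} gives the rate that replaces it. We also characterized uniform consistency for individual links. Our decoders are not claimed to be efficient. Unbounded links, and decoders that know the realized links, remain to be studied.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Technical Lemmas}

\begin{lem}[Bernstein's inequality {\cite[Theorem 2.10]{blm}}]\label{lem:bern}
Let $X_1,\dots,X_m$ be i.i.d. with $\E|X_1|^q\le q!\,b^q\sigma^2$ for all integers $q\ge2$. With probability at least $1-2e^{-t}$, we have $|\sum_i(X_i-\E X_i)|\le b(2\sigma\sqrt{mt}+t)$.
\end{lem}

\begin{lem}[Fano's inequality]\label{lem:fano}
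For $N\ge2$, probability measures $Q_0,\dots,Q_N$ and disjoint events $E_1,\dots,E_N$,
\[
\frac1N\sum_{\nu=1}^NQ_\nu(E_\nu)\le\frac{\max_\nu{\rm KL}(Q_\nu\|Q_0)+\log2}{\log N}.
\]
\end{lem}

\begin{lem}\label{lem:gauss}
Let $G$ be $L$-Lipschitz and $\Omega=\sup\{|\ba^\top(G(\bz)-G(\bz'))|:\|\bz-\bz'\|\le\delta/L\}$ for a fixed $\bz'$. Then $\PP(\Omega>\delta(2\sqrt k+t))\le e^{-t^2/2}$ for $t\ge0$.
\end{lem}

Indeed, Sudakov--Fernique comparison with a linear process on the latent ball gives $\E\Omega\le2\delta\sqrt k$ \cite[Theorem 7.2.11]{vershynin}. Since $\Omega$ is $\delta$-Lipschitz in $\ba$, Gaussian concentration \cite[Theorem 5.6]{blm} finishes the proof.

Under the hypotheses of Theorem \ref{thm:main}, we use the scales
\[
t_j=100\cdot2^j\log(Lrm),\qquad\beta_j=e^{-t_j},\qquad H_j=kt_j,\qquad p_j=p(\beta_j)\qquad(j\ge0).
\]
Thus $\beta_0=(Lrm)^{-100}$ and $\beta_{j+1}=\beta_j^2$. Let $q_j=p_j-p_{j+1}$ for $0\le j<m$ and $q_m=p_m$, so that $\sum_{l=j}^mq_l=p_j$. Define
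\[
S(\ell)=\sum_{j=0}^m\min\big\{q_j,\sqrt{q_jH_j/\ell}\big\}.
\]
The next lemma is proved in Appendix \ref{app:other}.

\begin{lem}\label{lem:scales}
For $H\le\ell\le m$, let $J$ be the least $j\ge0$ with $H_j\ge\ell p_j$. Then
\begin{equation}\label{eq:chainsum}
\sqrt{H/\ell}+\sum_{j<J}\sqrt{p_jH_j/\ell}+p_J+\sum_{j\le J}H_j/\ell\asymp\sR(\ell).
\end{equation}
Moreover, for an absolute constant $C_1$ and all $0<\ell\le m$,
\begin{equation}\label{eq:supply}
\sR(\ell)\le C_1\max\big\{\sqrt{H/\ell},\,S(\ell)\big\}.
\end{equation}
\end{lem}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Let $\epsilon=c_1\sE$ for a small absolute constant $c_1$. We choose $C_0$ after $c_1$, so $m$ exceeds any required constant. Since $\log(eu)\le u$, we have $\sqrt{H/m}\le\sE\le\sR(m)\le2$. Hence $1/m\le\epsilon\le2c_1$.

\medskip\noindent\textbf{Step 1. The link.}
Let $\tau\sim\mathcal N(0,1)$, $\theta$ uniform on $[0,1)$, and uniform signs $(\sigma_l)_{l\in\mathbb Z}$ be independent. Independently of these, choose the type of $f$ as follows:
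\begin{itemize}[leftmargin=5ex,itemsep=0pt]
\item with probability $1/4$, let $f(t)=\sign(t+\tau)$;
\item with probability $q_j/4$, for $0\le j\le m$, let $f(t)=\sigma_{\lfloor t/\sqrt{\beta_j}+\theta\rfloor}$, and call this {\it type $j$};
\item with the remaining probability, let $f\equiv\sigma_0$.
\end{itemize}
The mean is $\bar f(t)=\E f(t)=(2\Phi(t)-1)/4$, where $\Phi$ is the normal distribution function. Thus $|\bar f|\le1/4$, $|\bar f'|\le1/5$, and $\mu=\E\bar f'(g)=1/(4\sqrt\pi)>1/10$.

In (\ref{eq:profile}), the first type contributes at most $\beta/4$. Type $j$ contributes at most $\frac{q_j}4\min\{1,2\beta/\sqrt{\beta_j}\}$. The types with $\beta_j\le\beta$ therefore contribute at most $p(\beta)/4$ in total, and the others at most $\sqrt\beta/2$. Hence $f\in\mathcal F(p)$.

\medskip\noindent\textbf{Step 2. The generator.}
Put $r_0=4\epsilon/L$ and $N=\lfloor(Lr/(32\epsilon))^k\rfloor$. Then
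\begin{equation}\label{eq:logN}
\tfrac12k\log(Lr/\epsilon)\le\log N\le H.
\end{equation}
By volume comparison, $\mathbb{B}_2^k(r/2)$ contains points $\bz_1,\dots,\bz_N$ at mutual distance at least $4r_0$. Since $n\ge C_0H$, there are unit vectors $\bv_1,\dots,\bv_N\in\R^{n-k-1}$ at mutual distance at least $1/2$. With $\kappa=1/(rm^3)$, define
\[
W(\bz)=\Big(\kappa\bz,\ \epsilon\sum_\nu\min\big\{1,(2-\|\bz-\bz_\nu\|/r_0)_+\big\}\bv_\nu\Big),\qquad G(\bz)=\big(\sqrt{1-\|W(\bz)\|^2},\,W(\bz)\big).
\]
At most one summand is nonzero at any point. So $W$ is $(L/2)$-Lipschitz with $\|W\|\le1/2$, and $G$ is $L$-Lipschitz. Set $\bar\bx_\nu=(\sqrt{1-\epsilon^2},\bm0,\epsilon\bv_\nu)$. For $\bz,\bz'$ within $r_0$ of $\bz_\nu$,
\begin{equation}\label{eq:plateau}
\|G(\bz)-G(\bz')\|\le2\kappa\|\bz-\bz'\|,\qquad\|G(\bz)-\bar\bx_\nu\|\le2m^{-3}.
\end{equation}

\medskip\noindent\textbf{Step 3. Dividing the bias among the scales.}
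Fix $\nu$. Write $\ba_i=(\alpha_i,\ba_i',\ba_i'')\in\R\times\R^k\times\R^{n-k-1}$, and set
\[
g_i=\bv_\nu^\top\ba_i'',\qquad\ell_i=\max\{\sqrt m,\,me^{-g_i^2/4}\},\qquad\delta_i=\bar f(\sqrt{1-\epsilon^2}\,\alpha_i)-\bar f(\ba_i^\top\bar\bx_\nu).
\]
Adding $\delta_i$ to the mean of the $i$th observation would remove its dependence on $\nu$.

Let $\mathcal G_\nu$ be the event that $\sum_i1/\ell_i\le100$ and $\max_i|g_i|\le2\sqrt{\log m}$. Since $\E e^{g^2/4}=\sqrt2$, we have $\PP(\mathcal G_\nu^c)\le\sqrt2/100+2/m\le0.02$. On $\mathcal G_\nu$ we have $|g_i|\le3\sqrt{\log(em/\ell_i)}$. By (\ref{eq:E}) and (\ref{eq:supply}), it follows that
\begin{equation}\label{eq:delta}
|\delta_i|\le\epsilon|g_i|/5\le c_1\sR(\ell_i)\le c_1C_1\max\big\{\sqrt{H/\ell_i},\,S(\ell_i)\big\}.
\end{equation}
Call $i$ {\it corrected} if $\mathcal G_\nu$ holds and $S(\ell_i)\ge\sqrt{H/\ell_i}$. For corrected $i$ and $q_j>0$, let
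\[
u_{ij}=\frac{4\delta_i}{S(\ell_i)}\min\Big\{1,\sqrt{\frac{H_j}{q_j\ell_i}}\Big\}.
\]
Let $u_{ij}=0$ otherwise. These numbers depend only on $(\alpha_l,\ba_l'')_{l\le m}$. Taking $4c_1C_1\le1/30$, we obtain
\begin{equation}\label{eq:u}
|u_{ij}|\le\frac1{30},\qquad\sum_j\frac{q_j}4u_{ij}=\delta_i\ \ (i\text{ corrected}),\qquad V_j:=\sum_i\frac{q_j}4u_{ij}^2\le\min\Big\{m,\frac{H_j}{36}\Big\}.
\end{equation}

\medskip\noindent\textbf{Step 4. Planting a signal.}
Let $\bU_0,\dots,\bU_m$ be uniform on $\mathbb{B}_2^k(1)$, independent of each other and of all else. Define
\[
\bx^{(j)}=G\Big(\bz_\nu+\kappa^{-1}\sum_{l\le j}\beta_l^{3/8}\bU_l\Big),\qquad\Pi_j=\prod_{i:\ f_i\text{ has type }j}\big(1+u_{ij}f_i(\ba_i^\top\bx^{(j)})\big).
\]
Since $2\beta_0^{3/8}/\kappa\le r_0$, the bounds (\ref{eq:plateau}) apply to all $\bx^{(j)}$. Let $\mathcal A$ be the $\sigma$-field generated by all variables except the sign sequences $(\sigma_l)$ of the $m$ links. Given $\mathcal A$, the $\Pi_j$ are positive and independent, with mean one. Thus $\Pi=\prod_j\Pi_j$ is the density of a probability measure $\PP_\nu$ that agrees with $\PP$ on $\mathcal A$.

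We claim that the laws of $(\bA,\bff)$ under $\PP_\nu$ and $\PP$ are within $0.01$ in total variation. Let $Z_j=\E_{\bU_j}\Pi_j$, where only $\bU_j$ is integrated. The identity $\Pi-1=\sum_j\Pi_0\cdots\Pi_{j-1}(\Pi_j-1)$ and conditional independence give
\begin{equation}\label{eq:tele}
\E|\E_{\bU_0,\dots,\bU_m}\Pi-1|\le\sum_j\E\big[\Pi_0\cdots\Pi_{j-1}|Z_j-1|\big]=\sum_j\E|Z_j-1|.
\end{equation}
To bound $\E Z_j^2$, introduce an independent copy $\bU_j'$, which gives a second point $\tilde\bx^{(j)}$. Condition on $\bU_0,\dots,\bU_j,\bU_j'$ and on all $(\alpha_i,\ba_i'')$. The $u_{ij}$ are then fixed, and the remaining variables are independent across $i$.

The variable $\ba_i^\top(\bx^{(j)}-\tilde\bx^{(j)})$ is conditionally Gaussian, with standard deviation $\beta_j^{3/8}\|\bU_j-\bU_j'\|$. The two arguments of a type $j$ link therefore share a cell with probability at most
\[
w=\min\{1,\beta_j^{1/8}/\|\bU_j-\bU_j'\|\}.
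\]
Different cells carry independent signs. So the factor belonging to $i$ in the product of the two copies of $\Pi_j$ has conditional mean at most $1+\frac{q_j}4u_{ij}^2w$. Consequently $\E Z_j^2\le\E e^{V_jw}$.

We have $\PP(\|\bU_j-\bU_j'\|\le\beta_j^{1/16})\le e^{-H_j/16}$, and $w\le\beta_j^{1/16}$ off this event. By (\ref{eq:u}),
\[
\E Z_j^2\le e^{H_j/36-H_j/16}+\exp(m\beta_j^{1/16})\le1+3\beta_j^{1/32}.
\]
Since $\E Z_j=1$, the sum in (\ref{eq:tele}) is at most $\sum_j\sqrt3\,\beta_j^{1/64}\le4/m$. This proves the claim.

\medskip\noindent\textbf{Step 5. The observations of the planted signal.}
Let $\by=\bff(\bA\bx^{(m)})$. Define $\tilde y_i=f_i(\ba_i^\top\bx^{(j)})$ if $f_i$ has type $j$, and $\tilde y_i=f_i(\ba_i^\top\bar\bx_\nu)$ for the other two types.

The values $y_i$ and $\tilde y_i$ can differ only if a cell boundary, or the threshold $-\tau_i$, lies between their arguments. This event belongs to $\mathcal A$, so we may compute its probability under $\PP$. For type $j$, (\ref{eq:plateau}) gives $\|\bx^{(m)}-\bx^{(j)}\|\le4\beta_j^{3/4}$, and the probability is at most $4\beta_j^{1/4}$. For the threshold it is at most $2m^{-3}$. Thus $\PP_\nu(\by\ne\tilde\by)\le0.01$.

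Given $\bA$ and the $\bU_j$, the density $\Pi$ factorizes over the links. Under $\PP_\nu$, the $\tilde y_i$ are therefore conditionally independent signs with means
\[
\bar f(\ba_i^\top\bar\bx_\nu)+\sum_j\frac{q_j}4u_{ij}.
\]
These means depend only on $\bA$. For corrected $i$, they equal $\bar f(\sqrt{1-\epsilon^2}\,\alpha_i)$.

\medskip\noindent\textbf{Step 6. Concluding by Fano's inequality.}
Under $Q_0$, let $\bA$ be Gaussian and let the observations be conditionally independent signs with means $\bar f(\sqrt{1-\epsilon^2}\,\alpha_i)$. Define $Q_\nu$ in the same way, except that on $\mathcal G_\nu$ the observations follow the conditional law of $\tilde\by$ under $\PP_\nu$. Then $Q_\nu$ is within $0.03$ in total variation of the law of $(\bA,\by)$ under $\PP_\nu$.

For signs with means $a$ and $b$, the divergence is at most $(a-b)^2/(1-b^2)$. Hence (\ref{eq:delta}) gives
\[
{\rm KL}(Q_\nu\|Q_0)\le2\,\E\Big[\bm1_{\mathcal G_\nu}\sum_{i\text{ not corrected}}\delta_i^2\Big]\le200c_1^2C_1^2H.
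\]
If the divergence is nonzero, some $\ell\in[\sqrt m,m]$ has $S(\ell)<\sqrt{H/\ell}$. Then $\epsilon\le c_1\sR(\ell)\le\sqrt H\,m^{-1/4}$. Using $Lr\ge k$, we obtain
\[
Lr/\epsilon\ge(Lrm)^{1/4}/\sqrt{\log(Lrm)}\ge(Lrm)^{1/8},
\]
so $\log N\ge H/16$ by (\ref{eq:logN}). In all cases $\log N\ge\frac12\log(1/c_1)$. For small $c_1$, the right side of Lemma \ref{lem:fano} is therefore at most $0.1$.

Suppose that a decoder has $\PP(\Err(\hx)\le\epsilon/8)>1/4$. By Step 4, this event has $\PP_\nu$-probability above $0.24$. On it, the decoder recovers $\bx^{(m)}$ in particular, so
\[
\|\hx(\bA,\by)-\bar\bx_\nu\|\le\epsilon/8+2m^{-3}<\epsilon/4.
\]
Thus $Q_\nu(\|\hx-\bar\bx_\nu\|<\epsilon/4)>0.2$ for every $\nu$. These events are disjoint, because the $\bar\bx_\nu$ are $(\epsilon/2)$-separated. This contradicts Lemma \ref{lem:fano}. \qed

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}

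Fix $\ell\in[H,m]$. We take $\ell=m$ in (b). In (c), the inequality $\ell\ge H$ follows from $\sR(\ell)\le c_0\le1$. Let $\mathcal N_j$ be a $(\beta_j^3/L)$-net of $\mathbb{B}_2^k(r)$ with $\log|\mathcal N_j|\le4H_j$, and let $\pi_j$ be a nearest-point map onto it.

Set $\psi_0(t)=t$, and $\psi_s(t)=\sign(t)\bm1\{|t|\ge s\}$ for $s>0$. Let $\lambda_s=\PP(|g|\ge s)$. For unit vectors $\bx,\bv$, the quantity
\[
M_s(\bx^\top\bv)=\lambda_s^{-1}\E[f(\ba^\top\bx)\psi_s(\ba^\top\bv)]
\]
depends only on the inner product. A {\it probe} is a triple $(\bz_0,\bv,s)\in\mathcal N_0\times\mathbb{S}^{n-1}\times[0,\infty)$ such that $m\lambda_s\ge\ell$, and either $s=0$ or $|G(\bz_0)^\top\bv|\le1/2$.

\medskip\noindent\textbf{Step 1. A uniform deviation bound.}
Fix at most $|\mathcal N_0|^2$ probes. We show that, with probability at least $1-e^{-H}/2$,
\begin{equation}\label{eq:dev}
\Big|\frac1{m\lambda_s}\sum_if_i(\ba_i^\top G(\bz))\psi_s(\ba_i^\top\bv)-M_s(G(\bz)^\top\bv)\Big|\le C_2\sR(\ell)
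\end{equation}
for each of these probes and all $\bz$ with $\pi_0\bz=\bz_0$.

Fix a probe, and write $w=\psi_s(\ba^\top\bv)$ and $F_{\bz}=f(\ba^\top G(\bz))w$. Consider a point $\bz'=\pi_j\bz$ with $\pi_0\bz=\bz_0$. Let $\Omega_j(\bz')$ be the supremum in Lemma \ref{lem:gauss} for $\delta=2\beta_j^3$. Then
\begin{equation}\label{eq:omega}
\PP(\Omega_j(\bz')>\beta_j)\le e^{-1/\beta_j}.
\end{equation}
Define
\[
B=\{\dist(\ba^\top G(\bz'),\sD_f)\le\beta_j\}\cup\{\Omega_j(\bz')>\beta_j\},\qquad Y_j(\bz')=|w|(2\cdot\bm1_B+\beta_j).
\]
By Assumption \ref{ass:profile}, $|F_{\bz''}-F_{\bz'}|\le Y_j(\bz')$ whenever $\|\bz''-\bz'\|\le2\beta_j^3/L$. We claim that
\begin{equation}\label{eq:mom}
\E[\bm1_{\{w\ne0\}}e^{|w|}]\lesssim\lambda_s,\qquad\E[\bm1_B\bm1_{\{w\ne0\}}e^{|w|}]\lesssim\lambda_sp_j.
\end{equation}
The first bound is immediate. By (\ref{eq:omega}) and Cauchy--Schwarz, the second event in $B$ contributes at most $C\beta_j\le Cp_j/m\le C\lambda_sp_j$.

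For the first event, put $\varphi(t)=\PP(\dist(t,\sD_f)\le\beta_j)$. By (\ref{eq:profile}), its integral over any unit interval is at most $3p_j$. Hence $\int\varphi h\le3p_j\sum_{l\in\mathbb Z}\sup_{[l,l+1]}h$ for $h\ge0$. If $s=0$, condition on $\ba^\top G(\bz')=t$ and use $h(t)=Ce^{|t|-t^2/2}$. If $s>0$, condition on $\ba^\top\bv$ and take $h$ to be the conditional density of $\ba^\top G(\bz')$. This density is Gaussian with variance in $[1/2,1]$, because $|G(\bz')^\top\bv|\le0.6$. In both cases the sum of suprema is bounded, which proves (\ref{eq:mom}).

It follows that $\E|F_{\bz_0}|^q\le Cq!\lambda_s$ and $\E Y_j(\bz')^q\le C4^qq!\lambda_sp_j$ for all integers $q\ge1$. With $J$ as in Lemma \ref{lem:scales}, write
\[
F_{\bz}=F_{\bz_0}+\sum_{j<J}(F_{\pi_{j+1}\bz}-F_{\pi_j\bz})+(F_{\bz}-F_{\pi_J\bz}).
\]
Apply Lemma \ref{lem:bern} to $F_{\bz_0}$ with $t=30H_0$, to the increments at level $j$ with $t=30H_j$, and to $Y_J(\pi_J\bz)$ with $t=30H_J$. Across all probes, each family at level $j$ has at most $e^{20H_j}$ members. So all these bounds hold with the stated probability.

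After division by $m\lambda_s\ge\ell$, the centered sum of the first term is $O(\sqrt{H/\ell})$. That of the $j$th increment is $O(\sqrt{p_jH_j/\ell}+H_j/\ell)$. The last term is dominated by $Y_J(\pi_J\bz)$, so its normalized sum and normalized mean are both $O(p_J+H_J/\ell)$. Now (\ref{eq:chainsum}) gives (\ref{eq:dev}).

\medskip\noindent\textbf{Step 2. Generalized Lasso.}
Take $\ell=m$. Use the probes $(\bz_0,\bv,0)$ in which $\bv$ points from $G(\bz_0)$ to another point of $G(\mathcal N_0)$. By (\ref{eq:omega}), Lemma \ref{lem:bern} and a union bound, the following also hold outside an event of probability $e^{-H}/2$:
\begin{itemize}[leftmargin=5ex,itemsep=0pt]
\item $|\ba_i^\top(G(\bz)-G(\pi_0\bz))|\le\beta_0$ for all $i$ and $\bz$;
\item $|m^{-1}\langle\bA\bm u,\bA\bm u'\rangle-\bm u^\top\bm u'|\lesssim\sqrt{H/m}$ whenever $\bm u,\bm u'$ are probe directions or points of $G(\mathcal N_0)$.
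\end{itemize}
Let $\bx_0,\bx_1\in G(\mathcal N_0)$ be the net points assigned to $\bx^*$ and $\hx_{\rm L}$. If they coincide, the error is at most $2\beta_0^3$. Otherwise write $\bx_1-\bx_0=\Delta\bv$ with $\Delta>0$ and $\|\bv\|=1$. Optimality gives
\[
\|\by-\mu\bA\bx_1\|\le\|\by-\mu\bA\bx_0\|+2\sqrt m\beta_0.
\]
Squaring and using $\|\by-\mu\bA\bx_0\|\le3\sqrt m$, we obtain
\[
\mu^2\Delta^2\|\bA\bv\|^2\le2\mu\Delta\langle\by-\mu\bA\bx_0,\bA\bv\rangle+1.
\]
Here $\|\bA\bv\|^2\ge m/2$. Since $M_0(\rho)=\mu\rho$, the inner product is $O(m\sR(m))$ by (\ref{eq:dev}). Hence $\Delta\lesssim\sR(m)$ for all $\bx^*$ at once, which proves (b).

\medskip\noindent\textbf{Step 3. Amplification by large measurements.}
There is an absolute constant $c_2\in(0,1/2)$ such that
\begin{equation}\label{eq:amp}
M_s(\rho)\ge s\rho/20\qquad\text{for }s\ge1\text{ and }0\le\rho\le c_2/s.
\end{equation}
To see this, let $\Gamma(u)=\E f(\sqrt{1-\rho^2}\,g+u)$. Differentiating the Gaussian density and using $|f|\le1$ gives $\Gamma'(0)\ge\mu-C\rho^2$ and $|\Gamma''|\le C$. Since $\E[g^2\mid g\ge s]\le Cs^2$,
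\[
M_s(\rho)=\tfrac12\E[\Gamma(\rho g)-\Gamma(-\rho g)\mid g\ge s]\ge(\mu-C\rho^2)\rho s-C\rho^2s^2.
\]
This yields (\ref{eq:amp}) for small $c_2$.

\medskip\noindent\textbf{Step 4. The decoder in (c).}
Define $s_*$ by $m\lambda_{s_*}=\ell$, so that $\max\{1,s_*\}\asymp\sqrt{\log(em/\ell)}$. Put $\eta=100C_2\sR(\ell)/\max\{1,s_*\}$, and note that $\eta\ge1/m$.

For $\bx_0,\bx_1\in G(\mathcal N_0)$ at distance $\Delta\ge\eta$, let $\bv=(\bx_0-\bx_1)/\Delta$. Let $s=\min\{s_*,c_2/\Delta\}$ if this number is at least $1$, and let $s=0$ otherwise. Since $\bx_0^\top\bv=\Delta/2$, these choices define probes. Say that $\bx_0$ {\it beats} $\bx_1$ if $\sum_iy_i\psi_s(\ba_i^\top\bv)>0$. As $\psi_s$ is odd, two points cannot beat each other. The decoder returns a point of $G(\mathcal N_0)$ that beats all points at distance at least $\eta$, or a fixed point if there is none.

Suppose that (\ref{eq:dev}) holds, and let $\bx_0$ be the net point assigned to $\bx^*$. For any competitor $\bx_1$, we have $\rho=\bv^\top\bx^*\in[\Delta/4,\Delta]$. If $s\ge1$, then (\ref{eq:amp}) gives $M_s(\rho)\ge\min\{s_*\Delta,c_2\}/80$. If $s=0$, then $M_0(\rho)\ge\Delta/40$, and either $s_*<1$ or $\Delta>c_2$. In every case,
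\[
M_s(\rho)\ge\min\{100C_2\sR(\ell),c_2\}/80>C_2\sR(\ell),
\]
provided that $c_0\le c_2/(100C_2)$. Thus $\bx_0$ beats all of its competitors. The output is therefore within $\eta$ of $\bx_0$, and within $2\eta$ of $\bx^*$. \qed

\subsection{Proof of Lemma \ref{lem:cluster}}

Condition on the links, and let $\bx_0=\gamma(s_0)$. Fix open intervals $O_1,\dots,O_m$ and an open parameter interval $V\ni s_0$, all with rational endpoints. Put $E_i=f_i^{-1}(O_i)$, and for $0\le l\le m$ let
\[
T_l=\{s\in V:\ \ba_i^\top\gamma(s)\in E_i\text{ for }i\le l,\ \ \ba_i^\top\gamma(s)\in\overline{E_i}\text{ for }i>l\}.
\]
If $\sC_{f_i}(t)$ meets $O_i$, then $t\in\overline{E_i}$. There are countably many choices of intervals. So it suffices to show that $T_m\ne\varnothing$ for almost every $\bA$ such that $\ba_i^\top\bx_0\in\overline{E_i}$ for all $i$. We prove by induction that each $T_l$ has positive measure for almost every such $\bA$.

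\medskip\noindent\textbf{Step 1. The set $T_0$.}
Outside a null set of such matrices, each $\ba_i^\top\bx_0$ is a density point of $\overline{E_i}$, and $\ba_i^\top\gamma'(s_0)\ne0$. Let $u(s)=\ba_i^\top\gamma(s)$ and $Z=\R\setminus\overline{E_i}$. Since $u$ is Lipschitz, change of variables gives
\[
\int_{s_0-h}^{s_0+h}\bm1_Z(u(s))u'(s)\,ds=\int_{u(s_0-h)}^{u(s_0+h)}\bm1_Z(t)\,dt=o(h).
\]
As $s_0$ is a Lebesgue point, replacing $u'(s)$ by the nonzero constant $u'(s_0)$ changes the left side by $o(h)$. So $u^{-1}(\overline{E_i})$ has density one at $s_0$. Intersecting over $i$ shows that $T_0$ has positive measure.

\medskip\noindent\textbf{Step 2. From $T_{l-1}$ to $T_l$.}
Fix all rows except $\ba_l$. Let $T\subset V$ be defined by the conditions with $i\ne l$, which are the same in $T_{l-1}$ and $T_l$. Write $\ba_l=\lambda\bm w$ with $\lambda>0$ and $\|\bm w\|=1$. By Fubini's theorem, for almost every $\bm w$ the function $\bm w^\top\gamma$ has nonzero derivative almost everywhere. By the area formula, it then maps Lebesgue measure on $T$ to a measure with an integrable density $\varphi$.

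For such $\bm w$, the induction step fails at $\lambda$ exactly when
\[
\int_{E_l}\varphi(t/\lambda)\,dt=0<\int_{\overline{E_l}}\varphi(t/\lambda)\,dt.
\]
Suppose that this holds on a set of positive measure. Then it holds on a compact set $\Lambda\subset(0,\infty)$ of positive measure. The function $\Psi(t)=\int_\Lambda\varphi(t/\lambda)\,d\lambda$ is continuous on $\R\setminus\{0\}$, by continuity of dilations in $L^1$. Moreover, $\int_{E_l}\Psi=0<\int_{\overline{E_l}}\Psi$.

The open set $\{t\ne0:\Psi(t)>0\}$ therefore meets $\overline{E_l}$, and hence meets $E_l$. By Assumption \ref{ass:reduced}, it meets $E_l$ in positive measure. This contradicts $\int_{E_l}\Psi=0$. Thus the step fails only on a null set of matrices. \qed

\subsection{Proof of Theorem \ref{thm:lasso}}

Generalized Lasso minimizes
\begin{equation}\label{eq:obj}
\mu^2m^{-1}\|\bA\bx\|^2-2\mu\langle m^{-1}\bA^\top\by,\bx\rangle
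\end{equation}
over $\K$. Almost surely, the first term tends to $\mu^2$ uniformly on the sphere.

Suppose that $\PP(g\in\sD_f)=0$. For each $\bx\in\K$, dominated convergence gives
\[
\E\Big[\|\ba\|\sup_{\|\bx'-\bx\|<\delta}|f(\ba^\top\bx')-f(\ba^\top\bx)|\Big]\to0\qquad(\delta\to0).
\]
Cover $\K$ by finitely many balls for which this expectation is small, and apply the strong law to each. This shows that $m^{-1}\bA^\top\bff(\bA\bx^*)\to\mu\bx^*$ uniformly on $\K$, almost surely. Hence (\ref{eq:obj}) converges to $\mu^2(\|\bx-\bx^*\|^2-1)$ uniformly in $(\bx,\bx^*)$, and $\Err(\hx_{\rm L})\to0$.

Suppose instead that $\PP(g\in\sD_f)>0$. Let $f^+(t)$ and $f^-(t)$ be the largest and smallest points of $\sC_f(t)$. Fix a regular point $\bx_0$ with tangent $\bv$. Put $y_i^\circ=f_i^+(\ba_i^\top\bx_0)$ if $\ba_i^\top\bv>0$, and $y_i^\circ=f_i^-(\ba_i^\top\bx_0)$ otherwise. Almost surely, $m^{-1}\bA^\top\by^\circ\to\bm b:=\E[y_1^\circ\ba_1]$. Since $\bv\perp\bx_0$,
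\[
\bm b^\top\bv=\E[f^+(g)-f^-(g)]/\sqrt{2\pi}>0.
\]
Thus $\mu\bm b^\top\bx$ has nonzero derivative at $\bx_0$ along a curve in $\K$. The compact set $\mathcal M$ of its maximizers on $\K$ therefore excludes $\bx_0$.

By Lemma \ref{lem:cluster}, almost surely there is for every $m$ a signal $\bx_m$ with $\|\bx_m-\bx_0\|\le1/m$ and $\|\bff(\bA\bx_m)-\by^\circ\|\le1/m$. For these signals, (\ref{eq:obj}) converges uniformly to $\mu^2-2\mu\bm b^\top\bx$. The corresponding estimates can accumulate only in $\mathcal M$. The claim follows with $c(G,f)=\dist(\bx_0,\mathcal M)$. \qed

\subsection{Proof of Theorem \ref{thm:any}}

Write $d=d(f)$.

\medskip\noindent\textbf{Step 1. The lower bound.}
Let $\mathcal P(t)$ be the set of laws of $\mathcal Y$-valued variables $Y$ that can be coupled with $f$ so that $Y\in\sC_f(t)$. It is the Minkowski sum of the probability simplices on the sets $B\subset\mathcal Y$, with weights $\PP(\sC_f(t)=B)$. So it is compact and convex, and the extreme values of $\E\phi(Y)$ on it are $\E\min_{\sC_f(t)}\phi$ and $\E\max_{\sC_f(t)}\phi$. By the separating hyperplane theorem, $\mathcal P(t)\cap\mathcal P(t')\ne\varnothing$ whenever $|t-t'|<d$.

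Let $\bx_0,\bx_1$ be regular points at distance $\Delta>0$. Condition on a matrix $\bA$ with $\max_i|\ba_i^\top(\bx_0-\bx_1)|<d$. Choose $Q_i\in\mathcal P(\ba_i^\top\bx_0)\cap\mathcal P(\ba_i^\top\bx_1)$, and let $Q=\bigotimes_iQ_i$. For each $\nu\in\{0,1\}$, we can couple $\bm Y\sim Q$ with the links so that $Y_i\in\sC_{f_i}(\ba_i^\top\bx_\nu)$ for all $i$.

Since $\mathcal Y$ is finite, Lemma \ref{lem:cluster} shows that $\bm Y$ is almost surely the exact observation of signals arbitrarily close to $\bx_\nu$. Hence $\|\hx(\bA,\bm Y)-\bx_\nu\|\le\Err(\hx)$. For almost every such $\bA$, it follows that
\[
2\,\PP(\Err(\hx)<\Delta/2\mid\bA)\le\sum_{\nu\in\{0,1\}}Q\big(\|\hx(\bA,\bm Y)-\bx_\nu\|<\Delta/2\big)\le1.
\]
If $d=\infty$, the condition on $\bA$ is empty. Density of the regular points then gives $\epsilon_m(G,f)\ge\operatorname{diam}(\K)/2$.

If $0<d<\infty$, take $0<d_1<d_2<d$. Since $\K$ is connected, for large $m$ we can choose regular points with $d_1\le\Delta\sqrt{2\log m}\le d_2$. The condition on $\bA$ fails with probability at most $2m^{1-(d/d_2)^2}\to0$. Hence $\epsilon_m(G,f)\sqrt{2\log m}\ge d_1/2$ for large $m$, and we let $d_1\uparrow d$. For $d=0$ there is nothing to prove.

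\medskip\noindent\textbf{Step 2. The upper bound.}
Let $d<d'<\infty$. In this step, constants may depend on $G,f,d'$. Choose $t,t',\phi$ satisfying (\ref{eq:sep}) with $|t-t'|<d'$. By dominated convergence, there is $\delta>0$ such that $|t-t'|+\delta<d'$ and the variables
\[
\xi_i=\min_{|u-t|\le2\delta}\phi(f_i(u)),\qquad\xi_i'=\max_{|u-t'|\le2\delta}\phi(f_i(u))
\]
satisfy $\E\xi_i>\E\xi_i'$. After adding a constant to $\phi$, we may assume that $\E\xi_i>0>\E\xi_i'$.

Let $\eta=d'/\sqrt{2\log m}$, and let $\mathcal X\subset\K$ be a $(1/m)$-net with $O(m^k)$ points. For $\bx,\bx'\in\mathcal X$ at distance at least $\eta$, set
\[
I(\bx,\bx')=\{i:|\ba_i^\top\bx-t|\le\delta,\ |\ba_i^\top\bx'-t'|\le\delta\},\qquad T(\bx,\bx')=\sum_{i\in I(\bx,\bx')}\phi(y_i).
\]
The variables $\ba_i^\top(\bx+\bx')$ and $\ba_i^\top(\bx-\bx')$ are independent. The standard deviation of the first is bounded away from zero, since $\K$ is compact and has no antipodal points. That of the second lies in $[\eta,2]$. If the two variables fall within $\delta$ of $t+t'$ and $t-t'$ respectively, then $i\in I(\bx,\bx')$. Therefore
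\[
\PP(i\in I(\bx,\bx'))\ge cm^{-\vartheta},\qquad\vartheta=(|t-t'|+\delta)^2/d'^2<1.
\]
The $\xi_i,\xi_i'$ are bounded and independent of $\bA$. By Lemma \ref{lem:bern}, the inequalities $\sum_{i\in I(\bx,\bx')}\xi_i>0>\sum_{i\in I(\bx,\bx')}\xi_i'$ fail with probability at most $4\exp(-cm^{1-\vartheta})$. With probability tending to one, they hold for all pairs, and also $\max_i\|\ba_i\|\le\delta m$.

Accept $\bx\in\mathcal X$ if $T(\bx,\bx')>0>T(\bx',\bx)$ for all $\bx'\in\mathcal X$ at distance at least $\eta$. Any two accepted points are at distance less than $\eta$. On the event above, let $\bx^*$ be any signal and $\bx_0$ a nearest net point. Then $\phi(y_i)\ge\xi_i$ on $I(\bx_0,\bx')$ and $\phi(y_i)\le\xi_i'$ on $I(\bx',\bx_0)$, so $\bx_0$ is accepted.

By Jung's theorem, a Euclidean set of diameter at most $\eta$ lies in a ball of radius $\eta/\sqrt2$. The center of the smallest ball containing the accepted points thus has uniform error at most $\eta/\sqrt2+1/m$. Letting $d'\downarrow d$ completes the proof. \qed

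\section{Other Omitted Proofs}\label{app:other}

\subsection{Proof of Lemma \ref{lem:scales}}

Note that $J\le m$, and let $D=\sqrt{H/\ell}+\sum_{j<J}\sqrt{p_jH_j/\ell}$. The remaining terms on the left of (\ref{eq:chainsum}) total at most $3H_J/\ell$. If $J=0$, then $H_J/\ell\le100\sqrt{H/\ell}$. If $J\ge1$, then $H_J/\ell\le2\sqrt{p_{J-1}H_{J-1}/\ell}$, because $H_{J-1}/\ell<p_{J-1}$. So these terms are $O(D)$. Taking $u=\sqrt{t_J}$ in (\ref{eq:R}) and splitting the integral at the points $\sqrt{t_j}$ gives $\sR(\ell)\lesssim D$.

Conversely, fix $u\ge0$. For $t_j\le u^2$, we use
\[
\sqrt{t_jp_j}\le4\int_{\sqrt{t_j/2}}^{\sqrt{t_j}}\sqrt{p(e^{-t^2})}\,dt,
\]
where the intervals are non-overlapping subsets of $[0,u]$. If some $j<J$ has $t_j>u^2$, then all such terms of $D$ total at most $4\sqrt{p(e^{-u^2})H_{J-1}/\ell}\le4p(e^{-u^2})$. Hence $D\lesssim\sR(\ell)$, which proves (\ref{eq:chainsum}).

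For $\ell<H$, (\ref{eq:supply}) follows from $\sR(\ell)\le\sqrt{H/\ell}+1$. For $\ell\ge H$ and $J=0$, it follows from $\sR(\ell)\lesssim D$. Now let $J\ge1$, and put $\omega_j(q)=\min\{q,\sqrt{qH_j/\ell}\}$. This function is subadditive in $q$ and nondecreasing in $j$. Therefore
\[
\sum_{l\le J-2}H_l/\ell\le H_{J-1}/\ell\le\sqrt{p_{J-1}H_{J-1}/\ell}=\omega_{J-1}(p_{J-1})\le\sum_{l=J-1}^m\omega_l(q_l)\le S(\ell).
\]
For $j<J$ we have $\sqrt{p_j}\le\sum_{l=j}^{J-2}\sqrt{q_l}+\sqrt{p_{J-1}}$. Also $\sqrt{q_lH_l/\ell}\le\omega_l(q_l)+H_l/\ell$. Summing geometric series, we obtain
\[
\sum_{j<J}\sqrt{p_jH_j/\ell}\le4\sum_{l\le J-2}\sqrt{q_lH_l/\ell}+4\sqrt{p_{J-1}H_{J-1}/\ell}\le12S(\ell).
\]
This proves (\ref{eq:supply}). \qed

\subsection{Proof of Corollary \ref{cor:log}}

Here $p(e^{-u^2})\asymp_\alpha(1+u)^{-2\alpha}$. Let $I(\ell)$ be the infimum in (\ref{eq:R}), and first take $\ell\ge k$.
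\begin{itemize}[leftmargin=5ex,itemsep=0pt]
\item For $\alpha>1$, the integral converges, so $I(\ell)\lesssim_\alpha\sqrt{k/\ell}$.
\item For $\alpha=1$, minimizing $(1+u)^{-2}+\sqrt{k/\ell}\log(1+u)$ gives $I(\ell)\asymp\sqrt{k/\ell}\log(e\ell/k)$.
\item For $\alpha<1$, the two terms balance at $u^{1+\alpha}\asymp\sqrt{\ell/k}$, which gives $I(\ell)\asymp_\alpha(k/\ell)^{\alpha/(1+\alpha)}$.
\end{itemize}
For $\ell<k$, we have $\sR(\ell)\ge\sqrt{H/\ell}\ge\frac12\sqrt{k/\ell}\,\sR(k)$. In every case there is thus $c_\alpha>0$ such that $\sR(\ell)\gtrsim_\alpha(m/\ell)^{c_\alpha}\sR(m)$ for all $\ell\le m$. Hence $\sE\asymp_\alpha\sR(m)$, and Theorem \ref{thm:main}(a) and (b) give the result. \qed

\end{document}
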